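\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{One-Round Federated Aggregation for Multi-Antenna RIS Links with Asymptotically Minimax Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask how much rate $N$ heterogeneous workers must give up to configure their reconfigurable intelligent surfaces (RISs) with one global model. We assume continuously tunable surfaces, and allow arbitrary fading, $d$ spatial streams, and paths with up to $b$ reflections. We merge arbitrary local models, in one communication round, into a single randomly dithered model. For every channel realization and every surface size, its dither-averaged rate is at most $bd\log_2(2N+2\sqrt N)$ bits below that of the best local model. Conversely, however many rounds are used, the worst-case loss is at least $bd\log_2N$ bits for phase-only surfaces and $bd(\log_2(2N)-o(1))$ bits for beyond-diagonal surfaces. For the latter, this determines the minimax loss including its additive constant. Without dither, one fixed configuration comes within $bd(\log_2N+O(\log\log\log N))$ bits of each worker's best fixed configuration, provided that amplitudes can be attenuated and all paths of a link have the same number of reflections. The proofs also give dimension-free lower bounds for products of polynomials on polydiscs and matrix balls.
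\end{abstract}

\section{Introduction}

A reconfigurable intelligent surface (RIS) improves a wireless link by tuning how its elements reflect the incident wave. The right configuration depends on the size and spacing of the surface and on its surroundings, so a controller trained in one deployment can be useless in another. The problem becomes harder with multi-antenna terminals \cite{zhang}, cascaded surfaces \cite{han}, and beyond-diagonal surfaces, whose elements are interconnected \cite{shen}.

Federated learning offers a way to build one controller for many deployments. Workers train locally, and a parameter server (PS) combines their models, usually by averaging \cite{mcmahan}. Distributionally robust variants protect the worst worker by reweighting the workers during training \cite{deng}. Ben Issaid, Samarakoon, Bennis, and Poor \cite{source} brought this approach to heterogeneous RISs. In their algorithm, FGDRA, each worker computes its own weight from the loss of its local model. They left systems with several antennas, terminals, and surfaces to future work.

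The analysis in \cite{source} bounds a gradient norm. Later work on communication-efficient robust learning also proves stationarity \cite{guo,bai}, or assumes convexity \cite{lan}. None of these results says what \emph{rate} the worst worker receives. Under a total power constraint, this question is well understood: $N$ users can each be given a $1/N$ share of their own beamforming gain \cite{ball01}, and randomized beamforming comes within a constant of multicast capacity \cite{wu}. A passive surface, however, cannot move power between unconnected elements. To our knowledge, the only size-independent share available for arbitrary multi-antenna RIS channels has been $1/N^2$, which follows from the triangle inequality.

The main contribution of this paper is a \textbf{one-round aggregation rule with asymptotically minimax rate loss}, which we call lattice aggregation. On single-reflection links, it gives every worker the rate that its own model would achieve with a $1/(2N+2\sqrt N)$ share of the transmit power. This holds for all channels and any number of antennas, after averaging over a random dither. No global model can guarantee a share above $1/N$ on phase-only surfaces, or above $(1+o(1))/(2N)$ on beyond-diagonal ones. For attenuating surfaces without a direct link, we also remove the dither, at the cost of more rounds and a factor polynomial in $\log\log N$.

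Our construction has classical ancestors. Fournier \cite{fournier} used Golay--Rudin--Shapiro recursions to build bounded analytic functions with prescribed lacunary coefficients, and Golay pairs have been used to broaden RIS beams \cite{ramezani}. Haagerup and Musat \cite{hm} found the sharp constant $\sqrt2$ for the related interpolation problem with matrix coefficients. Prescribing coefficients controls the mean received power, but it does not control the mean of a log-determinant. The new ingredient is a recursion whose output is exactly affine in each new phase, while its internal multipliers are holomorphic in that phase. This structure controls all phase-invariant plurisubharmonic functions at once.

\section{System Model \& Problem Formulation}

We consider $N$ RIS-aided scenarios and, as in \cite{source}, call the controller of each scenario a \emph{worker}. We write $\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\Lambda$ for the probability simplex in $\mathbb{R}^N$. A \emph{random phase} is uniform on the unit circle.

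\subsection{Channel Model}

Fix a partition of $Q$ elements into groups, and let $\cA$ be the algebra of complex $Q\times Q$ matrices that are block diagonal for this partition. A configuration is a matrix in
\begin{equation}
\cB=\{\Phi\in\cA:\|\Phi\|\le1\},
\end{equation}
and it is \emph{lossless} if it is unitary. With groups of size one, the lossless configurations are those of the usual phase-only RIS. Larger groups describe beyond-diagonal surfaces. Several surfaces are listed together in one matrix, and a worker with fewer elements ignores the remaining groups.

A channel is a matrix-valued function $H(\Phi)$. For example,
\begin{equation}\label{eq:example}
H(\Phi)=H_0+G_1\Phi F_1+G_2\Phi S\Phi F_2
\end{equation}
has a direct path, single reflections, and double reflections. We absorb the noise level, the nominal power, and the precoder into $H$. With a fraction $p$ of the nominal power, the rate is
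\begin{equation}
r_p(H,\Phi)=\log_2\det\big(I+pH(\Phi)H(\Phi)^\dagger\big),
\end{equation}
and we write $r=r_1$. The model of \cite{source} is the scalar case $H(\Phi)=g^\dagger\Phi h$.

\subsection{Worst-Case Rate Loss}

Worker $n$ has a distribution $\mathcal D_n$ of pairs $(x,H)$. Here, $x$ is what the controller observes, such as a channel estimate or a location. A \emph{model} is a measurable map $\pi$ from observations to $\cB$. A \emph{dithered} model $\pi(x;z)$ also uses a random variable $z$ that is independent of $(x,H)$. The rate of worker $n$ is
\begin{equation}
R_n(\pi)=\E_{(x,H)\sim\mathcal D_n}\E_z\, r\big(H,\pi(x;z)\big).
\end{equation}
This is the ergodic rate when codewords span many dither values and the receiver knows the end-to-end matrix. Let $R_n^\star=\sup_\pi R_n(\pi)$.

A global model is not told which worker it serves. The same restriction arises when several links share one surface. Since one observation may call for different configurations at different workers, some loss is unavoidable. We therefore study
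\begin{equation}\label{eq:regret}
\inf_{\pi}\ \max_{\lambda\in\Lambda}\ \sum_{n=1}^N\lambda_n\big(R_n^\star-R_n(\pi)\big),
\end{equation}
where the infimum is over all dithered models.

\section{Distributionally Robust Aggregation for RISs}

The aggregation rule passes the local models through a chain of sections. A \emph{state} is a tuple $(A,B,C,\gamma)$ of three matrices and a number $\gamma>0$ such that
\begin{equation}\label{eq:state}
AA^\dagger+\gamma BB^\dagger\preceq I,\qquad A^\dagger A+\gamma C^\dagger C\preceq I.
\end{equation}
The matrix $A$ is the configuration built so far, while $B$ and $C$ record the room that remains. A \emph{section} takes a matrix $V$ with $\|V\|\le1$, a new level $\gamma'\in(0,\gamma]$, and a phase $z$. It returns $(A',B',C',\gamma')$, where
\begin{equation}\label{eq:section}
\begin{aligned}
A'&=A+z\sqrt{\gamma'(\gamma-\gamma')}\,BVC,\\
B'&=B\big(I+z\sqrt{\gamma/\gamma'-1}\,VD\big),\\
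C'&=\big(I+z\sqrt{\gamma/\gamma'-1}\,DV\big)C,\\
D&=-\gamma\,CA^\dagger(I-AA^\dagger)^{+}B,
\end{aligned}
\end{equation}
and $+$ denotes the pseudoinverse. These operations preserve the block structure. For phase-only surfaces, they take $O(Q)$ scalar operations.

The protocol has a single communication round:
\begin{enumerate}
\item Each worker trains a model $\pi_n$ by any method.
\item It sends $\pi_n$ and a positive weight to the PS.
\item The PS normalizes the weights to $\lambda\in\Lambda$ and publishes the global model defined by Algorithm~\ref{alg}.
\end{enumerate}
The global model is an ensemble, so evaluating it requires evaluating all $N$ local models.

\begin{algorithm}[t]
\caption{Lattice Aggregation}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Inputs:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $\pi_1,\dots,\pi_N$, $\lambda$, observation $x$, independent random phases $z=(z_0,\dots,z_N)$.
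\ENSURE Lossless configuration $\pi(x;z)$.
\STATE Set $g_N=\|\lambda\|^{1/2}$ and $g_{n-1}=g_n+\lambda_n/g_n$ for $n=N,\dots,1$
\STATE Set $(A,B,C,\gamma)=(0,I,I,1)$, with matrices of size $Q+1$
\FOR{$n=1$ to $N$}
\STATE Apply \eqref{eq:section} with $V=\diag(1,\pi_n(x))$, $\gamma'=g_n/g_0$, and phase $z_n$
\ENDFOR
\STATE In a blockwise singular value decomposition of $A$, replace each singular value $\sigma<1$ by $(\sigma+z_0)/(1+\sigma z_0)$
\STATE Write the result as $\diag(c,\Psi)$ and return $\bar c\,\Psi$
\end{algorithmic}
\end{algorithm}

Our guarantees use two assumptions, with integers $b,d\ge1$.

\noindent\textbf{Assumption 1. (Reflections and Streams)} The entries of $H(\Phi)$ are polynomials of degree at most $b$ in the entries of $\Phi$, and $H(\Phi)$ has rank at most $d$.

\noindent\textbf{Assumption 2. (Finite Rates)} For every worker, $\E\log(1+\max_{\Phi\in\cB}\|H(\Phi)\|)<\infty$.

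\begin{theorem}\label{thm:main}
Let $\Gamma=2+2\|\lambda\|$. Algorithm~\ref{alg} returns a lossless configuration. For every $x$, every $H$ satisfying Assumption~1, and every $n$ with $\lambda_n>0$,
\begin{align}
\E_z\,r\big(H,\pi(x;z)\big)&\ge r_{(\lambda_n/\Gamma)^b}\big(H,\pi_n(x)\big)\label{eq:main}\\
&\ge r\big(H,\pi_n(x)\big)-bd\log_2\frac{\Gamma}{\lambda_n}.\label{eq:bits}
\end{align}
If Assumption~2 also holds and the law of $x$ is atomless for every worker, then there exists a lossless model without dither that has the same rates $R_1(\pi),\dots,R_N(\pi)$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The last statement is an existence result, and the model that it provides depends on the distributions $\mathcal D_n$.

Since \eqref{eq:main} holds for each realization, it survives any shift of the channel distribution. It also holds simultaneously for all subcarriers of a wideband link, and for all subsets of transmitters in a Gaussian multiple-access channel.

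To protect the worker with the lowest rate, let worker $n$ report the weight $2^{-R_n(\pi_n)/(bd)}$. Then \eqref{eq:bits} gives
\begin{equation}\label{eq:softmin}
\min_nR_n(\pi)\ge-bd\log_2\Big(\Gamma\sum_{n=1}^N2^{-R_n(\pi_n)/(bd)}\Big).
\end{equation}
These weights are one FGDRA dual step from uniform weights, with loss $-R_n$ evaluated at the local model and step size $(\ln2)/(bd)$.

We turn to the converse. Let $\cL(N,b,d)$ be the supremum of \eqref{eq:regret} over all sizes, partitions, and distributions satisfying Assumptions 1--2. Let $\cL_{\rm diag}(N,b,d)$ be the same supremum for groups of size one.

\begin{theorem}\label{thm:converse}
For all $N,b,d\ge1$,
\begin{gather}
\log_2\frac{2N}{1+N^{-1/2}}\le\frac{\cL(N,b,d)}{bd}\le\log_2\big(2N+2\sqrt N\big),\label{eq:sharp}\\
\log_2N\le\frac{\cL_{\rm diag}(N,b,d)}{bd}\le\log_2\big(2N+2\sqrt N\big).\label{eq:diag}
\end{gather}
Moreover, for any $\rho_1,\dots,\rho_N>0$, there is an instance with groups of size one and $R_n^\star=d\log_2(1+\rho_n^b)$ on which every dithered model satisfies, for some $\nu\in\Lambda$,
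\begin{equation}\label{eq:kraft}
R_n(\pi)\le bd\log_2(1+\nu_n\rho_n)\quad\text{for all }n.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:converse}. In particular,
\[
\cL(N,b,d)=bd\big(\log_2N+1+O(N^{-1/2})\big).
\]
The lower bounds place no limit on communication. By \eqref{eq:kraft}, the worst rate on that instance is at most $bd\log_2(1+1/\sum_n\rho_n^{-1})$. Hence, as all $\rho_n\to\infty$, \eqref{eq:softmin} is tight there up to $bd\log_2\Gamma$. These are worst-case statements, and further rounds may help on other instances.

Finally, consider surfaces that must keep one configuration fixed. We identify a matrix with the constant model that returns it, and add one assumption.

\noindent\textbf{Assumption 3. (Homogeneity)} Each $H$ is homogeneous of some degree between $1$ and $b$.

This excludes a direct path, as does the model of \cite{source}.

\begin{theorem}\label{thm:static}
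Let Assumptions 1--3 hold, let $N\ge2$, and let $\lambda\in\Lambda$ have positive entries. Set
\begin{equation}\label{eq:mu}
G=3+\lceil\log_8\log_2(2N)\rceil,\qquad \mu_n=\frac{\lambda_n}{2^{23}G^2\log_2G}.
\end{equation}
There is a single $\Phi\in\cB$ such that, for all $n$,
\begin{equation}\label{eq:static}
\begin{aligned}
R_n(\Phi)&\ge\max_{\Psi\in\cB}R_n(\sqrt{\mu_n}\,\Psi)\\
&\ge\max_{\Psi\in\cB}R_n(\Psi)-bd\log_2(1/\mu_n).
\end{aligned}
\end{equation}
Suppose that each worker can evaluate $R_n$ and uploads a maximizer of the first line. Then a randomized protocol finds such a $\Phi$ in $O(G\log N/\min_n\lambda_n)$ expected further rounds, in each of which a worker sends at most one integer.
\end{theorem}

The proof is given in Appendix~\ref{app:static}. For equal weights, the loss is $bd(\log_2N+O(\log\log\log N))$. The constant $2^{23}$ is not optimized, so this result is of asymptotic interest.

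Attenuation cannot be dropped from Theorem~\ref{thm:static}. With two phase-only elements and $H_n=\sqrt\rho(\phi_1-e^{2\pi in/N}\phi_2)$, every fixed configuration leaves some worker with $|H_n|\le\pi\sqrt\rho/N$. That worker loses at least $2\log_2N-O(1)$ bits as $\rho\to\infty$.

\section{Comparisons and Consequences}

\subsection{Other Aggregation Rules}

Plain averaging of configurations has no guarantee. Without a direct path, $\Phi$ and $-\Phi$ give the same rate and average to zero. Time sharing among the local optima gives only $R_n^\star/N$ on the instance behind \eqref{eq:kraft}. Random-phase averaging, $N^{-1}\sum_nz_n\pi_n(x)$, loses at most $2bd\log_2N$ bits under Assumption~3, by \eqref{eq:twosided} below. On the same instance, it does lose this much at high signal-to-noise ratio.

One may also keep only the phases of the random-phase average, but this can lose an unbounded amount. Let two workers both have $H=\sqrt\rho(\phi_1\pm i\phi_2)$, with an unobserved fair sign. The configurations $(1,1)$ and $(1,-1)$ are both optimal, with rate $\log_2(1+2\rho)$. The entries of $z_1(1,1)+z_2(1,-1)$ almost surely have a purely imaginary ratio. Keeping their phases therefore gives $\phi_2/\phi_1=\pm i$, and the rate falls to $\frac12\log_2(1+4\rho)$.

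Table~\ref{tab} evaluates the proved bounds. It is not based on simulation.

\begin{table}[t]
\caption{Worst-case loss in bits per stream ($b=1$, equal weights).}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
Number of workers $N$ & 4 & 16 & 64 & 256\\
\midrule
Random-phase averaging & 4.00 & 8.00 & 12.00 & 16.00\\
Lattice aggregation, upper bound & 3.58 & 5.32 & 7.17 & 9.09\\
Lower bound, beyond-diagonal & 2.42 & 4.68 & 6.83 & 8.91\\
Lower bound, phase-only & 2.00 & 4.00 & 6.00 & 8.00\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Products of Polynomials}

The same arguments bound the norm of a product of polynomials from below. Write $\|p\|_\cB=\max_\cB|p|$. For groups of size one, $\cB$ is the polydisc.

\begin{corollary}\label{cor}
Let $p_1,\dots,p_N$, with $N\ge2$, be nonzero homogeneous polynomials on $\cA$ of degrees $k_n\ge1$. Put $k=\sum_nk_n$, $\lambda_n=k_n/k$, and $\Gamma=2+2\|\lambda\|$. Then
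\begin{equation}\label{eq:product}
\|p_1\cdots p_N\|_\cB\ge\Gamma^{-k/2}\prod_{n=1}^N\lambda_n^{k_n/2}\|p_n\|_\cB.
\end{equation}
For equal degrees and $N\to\infty$, the limiting constant $2$ is optimal over all $\cA$. Furthermore, some $X\in\cB$ satisfies $|p_n(X)|\ge\mu_n^{k_n/2}\|p_n\|_\cB$ for every $n$, with $\mu_n$ as in \eqref{eq:mu}.
\end{corollary}
\begin{IEEEproof}
Let $V_n\in\cB$ maximize $|p_n|$. Apply Proposition~\ref{prop:dom} to each $\log|p_n|$ and sum over $n$ to get \eqref{eq:product}. Optimality follows from \eqref{eq:clifford} and the arithmetic--geometric mean inequality. The last claim is Proposition~\ref{prop:static} for $u_n=k_n^{-1}\log_2(|p_n|/\|p_n\|_\cB)$.
\end{IEEEproof}

On a general complex normed space, the sharp factor in \eqref{eq:product} is $\prod_n\lambda_n^{k_n}$ \cite{bst}. On a Hilbert space it is $\prod_n\lambda_n^{k_n/2}$ \cite{pinasco}, and $L_p$ spaces are studied in \cite{cpr}. Corollary~\ref{cor} shows that polydiscs and matrix balls have the Hilbert-space exponent in every dimension and degree. Its last claim is a polynomial analogue of Ball's complex plank theorem \cite{ball01}, up to the slowly growing factor in \eqref{eq:mu}.

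\section{Conclusions and Future Work}

One round of communication is enough to merge heterogeneous RIS controllers into a dithered model with asymptotically minimax rate loss. Per stream and per reflection, the minimax loss is $\log_2(2N)+o(1)$ bits when beyond-diagonal surfaces are allowed. For phase-only surfaces, we determined it to within $1+o(1)$ bits. The exact phase-only constant remains open, as does the need for the factor $G^2\log_2G$ in Theorem~\ref{thm:static}. Our results do not cover quantized phases, mutual coupling with unboundedly many reflections, or receivers that treat interference as noise.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

A function $u$ from a finite-dimensional complex vector space to $[-\infty,\infty)$ is \emph{plurisubharmonic} (psh) if it is upper semicontinuous and subharmonic on complex lines. We use two standard facts \cite{hormander}. First, the logarithm of a finite sum of squared moduli of holomorphic functions is psh. Second, if $u$ is psh, $f$ is holomorphic near the closed unit disc, and $z$ is a random phase, then
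\begin{equation}\label{eq:submean}
\E\,u(f(z))\ge u(f(0)).
\end{equation}

Call $u$ \emph{admissible} if it is psh and $u(zX)=u(X)$ whenever $|z|=1$. In that case $u(X+zY)=u(Y+\bar zX)$, so \eqref{eq:submean} gives
\begin{equation}\label{eq:twosided}
\E\,u(X+zY)\ge\max\{u(X),u(Y)\}.
\end{equation}
By the maximum principle, $u(tX)$ is nondecreasing in $t\ge0$. Psh functions are bounded above on bounded sets, so all expectations below are defined.

\begin{lemma}\label{lem:section}
A section maps a state to a state, for every $|z|=1$. If $z$ is a random phase, then for every psh $u$ and every fixed matrix $W$,
\begin{equation}\label{eq:mult}
\E\,u(B'WC')\ge u(BWC).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The matrix $B'WC'$ is a polynomial in $z$ with constant term $BWC$. Hence \eqref{eq:mult} follows from \eqref{eq:submean}.

For the first claim, put $\hat B=\sqrt\gamma B$, $\hat C=\sqrt\gamma C$, $S_1=(I-AA^\dagger)^{1/2}$, and $S_2=(I-A^\dagger A)^{1/2}$. By \eqref{eq:state}, the matrices $X=S_1^+\hat B$ and $Y=\hat CS_2^+$ have norm at most one and satisfy $\hat B=S_1X$ and $\hat C=YS_2$. Since $S_2^+A^\dagger=A^\dagger S_1^+$, we have $D=-YA^\dagger X$. Therefore
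\[
T:=\begin{bmatrix}A&\hat B\\ \hat C&D\end{bmatrix}
=\begin{bmatrix}I&0\\0&Y\end{bmatrix}
\begin{bmatrix}A&S_1\\S_2&-A^\dagger\end{bmatrix}
\begin{bmatrix}I&0\\0&X\end{bmatrix}.
\]
The middle factor is unitary, so $\|T\|\le1$ and $\|D\|\le1$. This is Parrott's completion \cite{parrott}.

Let $\alpha=\sqrt{\gamma'/\gamma}$, $\beta=\sqrt{1-\alpha^2}$, and $t=\alpha\beta$. Then
\[
A'=A+tz\hat BV\hat C,\qquad \sqrt{\gamma'}\,C'=(\alpha I+\beta zDV)\hat C.
\]
Fix a vector $\xi$, and put $y=\hat C\xi$ and $m=DVy$, so that $\|m\|\le\|y\|$. Applying $T$ to the vector $(\xi,\,tzVy)$ gives
\begin{equation}\label{eq:step1}
\|A'\xi\|^2+\|y+tzm\|^2\le\|\xi\|^2+t^2\|y\|^2.
\end{equation}
Expanding the squares and using $t\le\beta$, we also have
\begin{align}
&\|\alpha y+\beta zm\|^2\nonumber\\
&\quad=\|y+tzm\|^2-\beta^2\|y\|^2+(\beta^2-t^2)\|m\|^2\nonumber\\
&\quad\le\|y+tzm\|^2-t^2\|y\|^2.\label{eq:step2}
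\end{align}
Adding \eqref{eq:step1} and \eqref{eq:step2} yields $\|A'\xi\|^2+\gamma'\|C'\xi\|^2\le\|\xi\|^2$, which is the second condition in \eqref{eq:state}. The same argument with $T^\dagger$, $V^\dagger$, and $\bar z$ gives the first.
\end{IEEEproof}

\begin{proposition}\label{prop:dom}
Let $V_1,\dots,V_N\in\cB$ and $\lambda\in\Lambda$. Starting from $(0,I,I,1)$, apply sections with inputs $V_n$, the levels $g_n/g_0$ of Algorithm~\ref{alg}, and independent random phases. The final matrix $A_N$ lies in $\cB$, and every admissible $u$ satisfies
\begin{equation}\label{eq:dom}
\E\,u(A_N)\ge\max_nu\big(\sqrt{\lambda_n/\Gamma}\,V_n\big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{lem:section} gives $A_N\in\cB$. Since $g_n(g_{n-1}-g_n)=\lambda_n$, section $n$ has the form
\[
A_n=A_{n-1}+z_na_nB_{n-1}V_nC_{n-1},\qquad a_n=\sqrt{\lambda_n}/g_0.
\]
Fix $n$. At each section, condition on the earlier phases. Use \eqref{eq:submean} for sections $N,\dots,n+1$, then \eqref{eq:twosided} for section $n$, and then \eqref{eq:mult} with $W=a_nV_n$ for sections $n-1,\dots,1$. This gives
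\begin{align*}
\E\,u(A_N)\ge\E\,u(A_n)&\ge\E\,u(a_nB_{n-1}V_nC_{n-1})\\
&\ge u(a_nV_n).
\end{align*}
Finally, $g_n^2\ge g_N^2=\|\lambda\|$ implies
\[
g_0^2=g_N^2+\sum_n\Big(2\lambda_n+\frac{\lambda_n^2}{g_n^2}\Big)\le2+2\|\lambda\|=\Gamma.
\]
Thus $a_n\ge\sqrt{\lambda_n/\Gamma}$, and \eqref{eq:dom} follows by monotonicity.
\end{IEEEproof}

We now apply the proposition in the enlarged algebra $\mathbb C\oplus\cA$, with $V_n=\diag(1,\pi_n(x))$. Write $H=\sum_{j=0}^bH_j$, where $H_j$ is homogeneous of degree $j$, and define
\begin{gather*}
\tilde H(c,\Psi)=\sum_{j=0}^bc^{\,b-j}H_j(\Psi),\\
u(\diag(c,\Psi))=\log_2\det(I+\tilde H\tilde H^\dagger).
\end{gather*}
By the Cauchy--Binet formula, the determinant is one plus the sum of the squared moduli of all minors of $\tilde H$. Hence $u$ is psh. It is admissible because $\tilde H$ is homogeneous of degree $b$. Moreover, for $t\ge0$ and $|c|=1$,
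\begin{equation}\label{eq:uvalues}
\begin{gathered}
u(tV_n)=r_{t^{2b}}(H,\pi_n(x)),\\
u(\diag(c,\Psi))=r(H,\bar c\Psi).
\end{gathered}
\end{equation}

In line 6 of Algorithm~\ref{alg}, fix a Borel choice of the decomposition. The resulting matrix is holomorphic in $z_0$ near the closed unit disc. It equals $A_N$ at $z_0=0$ and is unitary for $|z_0|=1$. The output is therefore lossless, and \eqref{eq:submean} and \eqref{eq:uvalues} give
\[
\E_z\,r(H,\pi(x;z))\ge\E\,u(A_N).
\]
Now \eqref{eq:dom} and \eqref{eq:uvalues} prove \eqref{eq:main}. For \eqref{eq:bits}, apply $1+p\sigma^2\ge p(1+\sigma^2)$, valid for $p\le1$, to each of the at most $d$ nonzero singular values of $H(\pi_n(x))$.

It remains to remove the dither when the observations are atomless. The mean of an integrable random vector in $\mathbb R^N$ lies in the convex hull of its range. By Carath\'eodory's theorem, there are dither values $z^0,\dots,z^N$ and probabilities $\alpha_0,\dots,\alpha_N$ with
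\[
R_n(\pi)=\sum_j\alpha_jR_n(\pi(\cdot\,;z^j))\quad\text{for all }n.
\]
The measures
\[
m_{n,j}(S)=\E_{\mathcal D_n}\big[r(H,\pi(x;z^j))\mathbf 1\{x\in S\}\big]
\]
are finite and atomless. For any finite family of such measures, there is a measurable partition $S_0,\dots,S_N$ in which $S_j$ carries the fraction $\alpha_j$ of every measure \cite{dww}. The model that equals $\pi(x;z^j)$ on $S_j$ has the required rates. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

The upper bounds follow from Theorem~\ref{thm:main} with $\lambda_n=1/N$ and local models whose rates approach $R_n^\star$.

For the lower bounds, let the observation be constant. Take $bd$ surfaces of equal size, with configurations $\Phi_{ij}$ for $i\le d$ and $j\le b$. Below we choose linear forms $f_n$, possibly random, and unitaries $U_n$ such that $|f_n(X)|\le\|X\|$ and $f_n(U_n)=1$. Let $H_n$ be the $d\times d$ diagonal matrix whose $i$th entry is $\prod_{j=1}^b\sqrt{\rho_n}f_n(\Phi_{ij})$. Then $R_n^\star=d\log_2(1+\rho_n^b)$. Since $1+\prod_jy_j\le\prod_j(1+y_j)$ for $y_j\ge0$, every dithered model satisfies
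\begin{equation}\label{eq:split}
R_n(\pi)\le\sum_{i,j}\E\log_2\big(1+\rho_n|f_n(\Phi_{ij})|^2\big).
\end{equation}

Suppose that, for some $\eta>0$,
\begin{equation}\label{eq:eta}
\frac1N\sum_n\E|f_n(X)|\le\eta\quad\text{whenever }\|X\|\le1.
\end{equation}
Take $\rho_n=\rho$ for all $n$. By \eqref{eq:split}, the inequality $1+y^2\le(1+y)^2$ for $y\ge0$, and Jensen's inequality,
\[
\frac1N\sum_nR_n(\pi)\le2bd\log_2(1+\sqrt\rho\,\eta).
\]
Letting $\rho\to\infty$ shows that the supremum of \eqref{eq:regret} over these instances is at least $bd\log_2\eta^{-2}$.

\emph{Phase-only surfaces.} Use $N$ elements per surface, and set
\[
U_n=\diag(e^{2\pi inq/N})_{q\le N},\qquad f_n(X)=\tr(U_n^\dagger X)/N.
\]
Parseval's identity gives $\sum_n|f_n(X)|^2\le1$ for $\|X\|\le1$. Hence \eqref{eq:eta} holds with $\eta=N^{-1/2}$, which proves \eqref{eq:diag}. The numbers $(bd)^{-1}\sum_{i,j}\E|f_n(\Phi_{ij})|^2$ sum to at most one, so they are bounded by the entries of some $\nu\in\Lambda$. Jensen's inequality in \eqref{eq:split} then gives \eqref{eq:kraft}.

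\emph{Beyond-diagonal surfaces.} We use anticommuting matrices, as in the tight examples for the noncommutative Grothendieck inequality \cite{hi,brs}. Let $E_1,\dots,E_N$ be pairwise anticommuting Hermitian unitaries, such as the Jordan--Wigner matrices of size $2^N$. Put
\[
U_n=\bigoplus_{\omega\in\{1,i\}^N}\omega_nE_n,
\]
and let $\tau$ denote the normalized trace. We claim that
\begin{equation}\label{eq:clifford}
\sum_n|\tau(U_n^\dagger X)|\le\sqrt{\frac{N+\sqrt N}{2}}\quad\text{for }\|X\|\le1.
\end{equation}

For suitable unimodular $c_n$, the left side equals $\tau((\sum_nc_nU_n)^\dagger X)$. It is therefore at most $\tau|\sum_nc_nU_n|$, where $|Y|=(Y^\dagger Y)^{1/2}$. Consider the block $Y=\sum_nc_n\omega_nE_n$, and let $\zeta=\sum_nc_n^2\omega_n^2$. Anticommutation gives
\[
Y^2=\zeta I,\qquad Y^\dagger Y+YY^\dagger=2NI.
\]
Thus $Y^\dagger Y$ and $YY^\dagger$ commute, and their product is $|\zeta|^2I$. It follows that $(|Y|+|Y^\dagger|)^2=(2N+2|\zeta|)I$. Since $\tau|Y|=\tau|Y^\dagger|$, we obtain $\tau|Y|=\sqrt{(N+|\zeta|)/2}$. For a uniformly chosen block, the $\omega_n^2$ are independent signs, so $\E|\zeta|\le\sqrt N$. Jensen's inequality proves \eqref{eq:clifford}.

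Tensoring each $U_n$ with an identity matrix preserves this calculation and makes their size $Q_0$ as large as we wish. Let the incident channel $h$ be uniform on the unit sphere of $\mathbb C^{Q_0}$, and let the outgoing channel of worker $n$ be $U_nh$. Then $f_n(X)=h^\dagger U_n^\dagger Xh$. For $\|W\|\le1$,
\[
\E|h^\dagger Wh|^2=\frac{|\tr W|^2+\tr(W^\dagger W)}{Q_0(Q_0+1)}\le|\tau(W)|^2+\frac1{Q_0}.
\]
Hence \eqref{eq:eta} holds with
\[
\eta=\sqrt{\frac{1+N^{-1/2}}{2N}}+Q_0^{-1/2}.
\]
Letting $Q_0\to\infty$ proves \eqref{eq:sharp}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

We first treat logarithmically homogeneous functions. The protocol repairs violated constraints with fresh randomness, in the spirit of Moser and Tardos \cite{mt}.

\begin{proposition}\label{prop:static}
Let $N$, $\lambda$, $G$, and $\mu_n$ be as in Theorem~\ref{thm:static}. Let $u_1,\dots,u_N$ be psh on $\cA$, with $u_n(tX)=u_n(X)+\log_2|t|$ for complex $t\ne0$. Suppose that $\max_\cB u_n=u_n(V_n)=0$, where $V_n\in\cB$. Then the protocol below makes $O(G\log N/\min_n\lambda_n)$ requests in expectation, and returns $\Phi\in\cB$ with $u_n(\Phi)\ge\frac12\log_2\mu_n$ for all $n$.
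\end{proposition}

\begin{IEEEproof}
Each $u_n$ is admissible, and $u_n(X)\le\log_2\|X\|$. Set
\begin{gather*}
M=G-2,\quad \ell=\log_2G\ge2,\quad \kappa=\frac1{128\ell},\\
s_n=\sqrt{\kappa\lambda_n},\quad \theta_n=\log_2s_n-8,\quad w_j=\min\{1,2^{M-j}\}.
\end{gather*}
Note that $\sum_{j\ge1}w_j=M+1$ and $8^{M-1}\ge1+\log_2N$.

\emph{The protocol.} A \emph{run} starts from a matrix $F_0\in\cB$. It maintains chains $j=1,2,\dots$, each with a state $(A_j,B_j,C_j,\gamma_j)$, initially $(0,I,I,1)$, and a load $v_j$, initially zero. Put
\[
F=F_0+\sum_jw_jA_j,\qquad \delta_{n,j}=1-u_n(B_jV_nC_j).
\]
Then $\|F\|\le G$. If $u_n(F)\ge\theta_n$ for all $n$, the protocol returns $\Phi=F/G$. This output is correct, because $\theta_n-\ell=\frac12\log_2\mu_n$.

Otherwise, the first worker $n$ with $u_n(F)<\theta_n$ \emph{requests} the first chain $j$ with $\delta_{n,j}\le8$. Such a chain exists, since unused chains have $\delta_{n,j}=1$. Let $a=s_n/w_j$.
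\begin{itemize}
\item If $v_j+a^2>1/4$, chain $j$ \emph{overflows}. The run ends, and a new run starts from $F/G$.
\item Otherwise, the request is \emph{served}. The load $v_j$ grows by $a^2$. Chain $j$ receives a section with input $V_n$, a fresh random phase $z$, and a level $\gamma'\in[\gamma_j-2a^2,\gamma_j]$ such that $\gamma'(\gamma_j-\gamma')=a^2$.
\end{itemize}
The first run starts from the output of Proposition~\ref{prop:dom}.

By induction, $\gamma_j\ge1-2v_j\ge1/2$. Indeed, at a served request $\gamma_j-2a^2\ge1/2$, so the required $\gamma'$ exists by the intermediate value theorem. By \eqref{eq:state}, $\|B_jV_nC_j\|\le2$, and hence $\delta_{n,j}\ge0$. A served request adds $zs_nB_jV_nC_j$ to $F$. It also adds $s_n^2$ to $\sum_jw_j^2v_j$, which never exceeds $(M+1)/4$. Thus a run serves at most $32\ell(M+1)/\min_n\lambda_n$ requests.

\emph{Progress within a run.} Condition on $F_0$. Let $T_n$ count the served requests of worker $n$ so far. By \eqref{eq:submean}, no step decreases $u_n(F)$ or $\max\{u_n(F),\theta_n\}$ in conditional expectation. Before a request of worker $n$ is served, both are at most $\theta_n$. By \eqref{eq:twosided}, their conditional expectations afterwards are at least
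\[
u_n(s_nB_jV_nC_j)\ge\log_2s_n-7=\theta_n+1.
\]
Hence $u_n(F)-T_n$ and $\max\{u_n(F),\theta_n\}-T_n$ are submartingales. Let $P=\sum_n\lambda_nu_n$, and let $t=\sum_n\lambda_n\E T_n$ at the end of the run. The first submartingale gives
\begin{equation}\label{eq:gain}
\E P(F_{\rm end}/G)\ge P(F_0)+t-\ell.
\end{equation}
Since $\theta_n\le\max\{u_n(F),\theta_n\}\le\ell$, the second shows that worker $n$ makes at most $1+\ell-\theta_n$ expected requests from any stopping time onward. The extra one accounts for an overflow.

\emph{Probability of overflow.} If a chain $j\le M$ overflows, its load already exceeds $1/8$, because $s_n^2\le1/8$. Then $\sum_ns_n^2T_n>1/8$. By Markov's inequality, this has probability at most $8\kappa t$.

Now let $j\ge M$. Only one chain changes at each step, so by \eqref{eq:mult} the product $\prod_{i\le j}\delta_{n,i}$ is a nonnegative supermartingale that starts at one. Worker $n$ can request chain $j+1$ only when this product exceeds $8^j$. By the maximal inequality, the probability that this ever happens is at most $8^{-j}$. The expected number of such requests is therefore at most $8^{-j}(1+\ell-\theta_n)$.

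Chain $j+1$ overflows only if the values $s_n^2/w_{j+1}^2$ of its requests sum to more than $1/4$. By Markov's inequality, the probability that some chain beyond $M$ overflows is at most
\begin{align*}
&4\sum_{j\ge M}4^{j+1-M}8^{-j}\sum_ns_n^2(1+\ell-\theta_n)\\
&\quad\le4\kappa\,8^{1-M}\Big(9+\ell+\tfrac12\log_2\tfrac1\kappa+\tfrac12\log_2N\Big)\\
&\quad\le4\kappa\Big(9+\ell+\tfrac12\log_2\tfrac1\kappa\Big)\le\frac9{64}+\frac1{32}+\frac1{16}<\frac14.
\end{align*}
Here we used $\sum_n\lambda_n\log_2(1/\lambda_n)\le\log_2N$ and $\kappa\le1/256$. Thus the overflow probability $q$ of the run satisfies $q\le8\kappa t+1/4$, that is, $t\ge(16q-4)\ell$.

\emph{Number of runs.} By \eqref{eq:gain}, each run increases $P$ by at least $\big(11-16(1-q)\big)\ell$ in conditional expectation. We have $P\le0$ on $\cB$. By \eqref{eq:dom} and $\Gamma\le4$, the first starting point satisfies $\E P(F_0)\ge-1-\frac12\log_2N$. In particular, all starting values $u_n(F_0)$ are almost surely finite.

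Let $K$ be the number of runs. The expected sum of the success probabilities $1-q$ over the first $\min\{K,m\}$ runs equals $\Pr(K\le m)\le1$. Summing the gains gives
\[
11\ell\,\E\min\{K,m\}-16\ell\le1+\tfrac12\log_2N.
\]
Letting $m\to\infty$, we get $\E K=O(1+\ell^{-1}\log N)$. Multiplying by the bound on the length of a run completes the proof.
\end{IEEEproof}

We now deduce Theorem~\ref{thm:static}. Extend $R_n$ to all of $\cA$ by the same formula. By Assumptions 2--3 and dominated convergence, it is finite and continuous. It is admissible by the Cauchy--Binet argument of Appendix~\ref{app:main}. For each $X$, the map $t\mapsto R_n(tX)$ is either zero or strictly increasing on $[0,\infty)$.

Let $\bar R_n=\max_{\Psi\in\cB}R_n(\sqrt{\mu_n}\Psi)$, attained at $V_n$. If $\bar R_n=0$, worker $n$ is always satisfied, and we take $u_n=\log_2\|\cdot\|$ and $V_n=I$. Otherwise, define the gauge
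\[
h_n(X)=\inf\{t>0:R_n(X/t)<\bar R_n\}.
\]
It is absolutely homogeneous and upper semicontinuous. Moreover, $h_n(X)<1$ if and only if $R_n(X)<\bar R_n$.

We check the classical fact that $\ln h_n$ is psh. Let $f$ be a polynomial such that $\ln h_n(X+\zeta Y)<\operatorname{Re}f(\zeta)$ for $|\zeta|=1$. Then the subharmonic function $R_n(e^{-f(\zeta)}(X+\zeta Y))$ is less than $\bar R_n$ on the unit circle, and hence on the disc. So $\ln h_n(X+\zeta Y)<\operatorname{Re}f(\zeta)$ on the disc. For upper semicontinuous functions, this comparison property on all discs characterizes subharmonicity \cite[Thm.~1.6.3]{hormander}.

Put $u_n=\log_2(\sqrt{\mu_n}\,h_n)$. Monotonicity along rays gives $u_n\le0$ on $\cB$, with equality at $V_n$. Proposition~\ref{prop:static} returns $\Phi\in\cB$ with $h_n(\Phi)\ge1$, that is, $R_n(\Phi)\ge\bar R_n$. The second line of \eqref{eq:static} follows as in \eqref{eq:bits}.

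Finally, the test $u_n(X)\ge y$ is equivalent to $R_n(2^{-y}\sqrt{\mu_n}X)\ge\bar R_n$, so each worker can perform its tests locally. In each round, the PS announces the current state, and each unsatisfied worker replies with the index of a chain. \hfill\IEEEQED

\end{document}
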